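# Horizon-Free Future Entropy via Channel Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-guided decoding needs the entropy of the next $k$ tokens under a hidden Markov model (HMM), for every candidate token at every step. This is a sum over exponentially many continuations, and the tractable bounds on it can drift apart linearly in $k$. We show that the sum can be compressed once for all prefixes. Our main result is a sparsification theorem for mutual information. Every channel with $C$ inputs can be replaced by one with $\tilde O(C\Lambda/\varepsilon^2)$ outputs that preserves mutual information within a factor $1\pm\varepsilon$, simultaneously for all priors with information density at most $\Lambda$. The classical method of merging outputs can require on the order of $\varepsilon^{-(C-1)/2}$ of them. For an HMM with $C$ states, we obtain in polynomial time a table of $\tilde O(C/\varepsilon^2)$ continuations that gives the future entropy of every prefix within $\varepsilon$ nats. A random projection reduces each query to $O(1/\varepsilon^2)$ inner products with the belief. Neither size depends on the horizon or the vocabulary, and both are optimal up to logarithmic factors.

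## 1 INTRODUCTION

Chen et al. [2026] guide a large language model (LLM) by the future entropy of an HMM surrogate, distilled as in Ctrl-G [Zhang et al., 2024]. They view the HMM as a probabilistic circuit (PC) and bound its entropy through the latent variables. The bounds are tractable but need not be close. With uniform transitions and identical emissions, for example, the upper bound is too large by $k\ln C$. Monte Carlo estimates are accurate, but they need new length-$k$ rollouts at every decoding step.

The probability of a future event has no such cost. It is linear in the belief over hidden states, so one precomputed vector serves every prefix. We ask whether a small precomputed object can do the same for entropy. The nonlinear part of future entropy is the mutual information between the hidden state and the continuation. The question is therefore one about channels: *how many outputs are needed to preserve mutual information under all input distributions?*

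Information theory usually shrinks an output alphabet by merging symbols. For fixed $C$, additive error $\varepsilon$ then takes $\Theta(\varepsilon^{-(C-1)/2})$ outputs in the worst case [Tal, 2017, Kartowsky and Tal, 2019]. Sampling and reweighting achieves nearly linear size for other quantities. These include graph quadratic forms [Spielman and Srivastava, 2011], total variation distances [Talagrand, 1990, Aubrun and Lancien, 2016], and losses of generalized linear models [Jambulapati et al., 2024]. Bhattacharyya et al. [2026] reduce the domain of structured PCs to estimate total variation. Abdullah et al. [2016] reduce dimension while preserving pairwise Jensen–Shannon divergences. Mutual information is a difference of two entropies that may almost cancel, and it must be preserved on a continuum of priors. To our knowledge, no sparsification theorem for it was known.

We make three contributions. First, we prove that every channel has a **sparsifier** of nearly linear size with relative error. The key observation is that, up to a controlled error on each sampled output, any prior can be replaced by one supported on a few states. Second, we derive two **tractable estimates** of future entropy whose query cost is independent of the horizon, and we show that they reproduce the exact entropy-guided decoder to any desired accuracy. The second estimate applies the entropy sketch of Clifford and Cosma [2013] to our sparsifier. Third, we prove **lower bounds** on the sizes of both objects.

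## 2 PRELIMINARY

This section fixes the notation. Logarithms are natural, $C\ge2$, and running times count arithmetic operations on real numbers. The notation $\tilde O(f)$ hides powers of $\log f$.

### 2.1 CHANNELS

**Definition 2.1** (Channel)**.** A *channel* $W$ is a row-stochastic matrix with $C$ rows and finitely many columns. Row $W_s$ is the output distribution for input $s$, and $w_x\in\mathbb R_{\ge0}^C$ is the column of output $x$. A *prior* $\pi$ is a distribution on the inputs. Its mutual information is

$$I_W(\pi):=H(\pi W)-\sum_s\pi_sH(W_s)\in[0,\ln C].$$

**Definition 2.2** (Bounded prior)**.** For $\Lambda\ge1$, a prior is *$\Lambda$-bounded* if its information density is at most $\Lambda$. That is, $w_{x,s}\le e^\Lambda\,(\pi\cdot w_x)$ for every output $x$ and every $s$ with $\pi_s>0$.

A prior whose nonzero entries are at least $e^{-\Lambda}$ is $\Lambda$-bounded for every channel. If all entries of $W$ are at least $e^{-\Lambda}$, then every prior is $\Lambda$-bounded.

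### 2.2 HIDDEN MARKOV MODELS

An HMM has hidden states $\mathbf Y_t\in\{1,\dots,C\}$ and tokens $\mathbf X_t\in\{1,\dots,V\}$. Its *future channel* at horizon $k$ has rows $W_s=P(\mathbf X_{t+1:t+k}\mid\mathbf Y_t=s)$ and $V^k$ outputs. A prefix affects the future only through the belief $\pi=P(\mathbf Y_t\mid x_{\le t})$. Its future entropy is

$$H_k(\pi):=H(\pi W)=\sum_s\pi_sH(W_s)+I_W(\pi).\tag{1}$$

The first term is linear in $\pi$, so only $I_W$ needs to be compressed.

## 3 FROM MUTUAL INFORMATION TO A SUM OVER OUTPUTS

We first write mutual information as a sum of nonnegative terms, one for each output.

**Definition 3.1** (Local information)**.** Let $d(u,v):=u\ln(u/v)-u+v\ge0$, with $d(0,v)=v$. For $a,w\in\mathbb R_{\ge0}^C$, the *local information* is

$$F(a,w):=\inf_{\mu>0}\sum_sa_s\,d(w_s,\mu).$$

The function $F$ is nondecreasing in $a$ and homogeneous of degree one in each argument. Write $|a|=\sum_sa_s$. Expanding the logarithms shows that the optimal $\mu$ is $a\cdot w/|a|$ and that

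$$\sum_sa_s\,d(w_s,\mu)=F(a,w)+d(a\cdot w,\ |a|\mu),\qquad I_W(\pi)=\sum_xF(\pi,w_x).\tag{2}$$

The next proposition says when this sum can be sampled uniformly over priors.

**Proposition 3.1** (Sampling outputs)**.** *Let $q$ be a distribution on the outputs of $W$, and let $\rho(s,t)\ge0$ be symmetric. Suppose that for all $x,s,t$,*

$$w_{x,s}\le C\,q(x),\qquad\big(\sqrt{w_{x,s}}-\sqrt{w_{x,t}}\big)^2\le C\,q(x)\,\rho(s,t).\tag{3}$$

*Put $J(\pi):=I_W(\pi)+\sum_{s,t}\pi_s\pi_t\,\rho(s,t)$. For $\varepsilon\in(0,1)$ and $\Lambda\ge1$, there is*

$$N=O\big(C\Lambda\,\varepsilon^{-2}\log^4(C\Lambda/\varepsilon)\big)$$

*with the following property. Draw $x_1,\dots,x_N$ independently from $q$, and set $v_i:=w_{x_i}/(Nq(x_i))$. With probability at least $0.9$, every $\Lambda$-bounded prior satisfies*

$$\Big|\sum_iF(\pi,v_i)-I_W(\pi)\Big|\le\varepsilon J(\pi),\qquad|I_{W'}(\pi)-I_W(\pi)|\le\varepsilon J(\pi).$$

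*Here $W'$ is a channel formed by rescaling the $v_i$ by a common factor and adding one column that completes the row sums to one.*

## 4 SPARSIFY THE FUTURE OF HIDDEN MARKOV MODELS

We now choose $q$ and $\rho$, first for an arbitrary channel and then for a future channel. Appendix B proves Proposition 3.1, and Appendix C proves the remaining results.

### 4.1 THE UPPER BOUND OF SIZE

Taking $\rho$ to be the squared Hellinger distance between rows makes the error purely relative.

**Theorem 4.1** (Channel sparsification)**.** *Let $W$ be any channel with $C$ inputs, and let $\varepsilon\in(0,1)$ and $\Lambda\ge1$. There is a channel $W'$ with $O(C\Lambda\,\varepsilon^{-2}\log^4(C\Lambda/\varepsilon))$ outputs such that*

$$(1-\varepsilon)\,I_W(\pi)\le I_{W'}(\pi)\le(1+\varepsilon)\,I_W(\pi)$$

*for every prior that is $\Lambda$-bounded for $W$. All but one of its columns are multiples of columns of $W$. Given the matrix $W$, a randomized polynomial-time algorithm finds $W'$ with probability at least $0.9$.*

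The guarantee extends to all priors with a small additive slack. Its relative error does not grow when the channel is used many times.

**Corollary 4.1** (All priors and all sequence lengths)**.** *For $\delta\in(0,1)$, apply Theorem 4.1 with a suitable $\Lambda=O(\log(C/\delta))$. Let $\mathbf Y=\mathbf Y_{1:n}$ be any random sequence of inputs. Let $\mathbf X$ and $\mathbf X'$ be obtained by passing each $\mathbf Y_t$ independently through $W$ and $W'$. Then*

$$|I(\mathbf Y;\mathbf X')-I(\mathbf Y;\mathbf X)|\le\varepsilon\,I(\mathbf Y;\mathbf X)+n\delta.$$

*If instead $\Lambda$ is chosen so that all entries of $W$ are at least $e^{-\Lambda}$, the term $n\delta$ can be dropped.*

One sparsifier therefore preserves the mutual information of every code at every block length. Applied to an emission matrix, it gives a single reduced vocabulary that works for all latent dynamics.

### 4.2 TWO TRACTABLE ESTIMATES

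The future channel is too large to write down, but we can sample its outputs and evaluate its columns.

**Theorem 4.2** (Entropy table)**.** *Given an HMM, a horizon $k$, and $0<\delta\le\varepsilon<1$, a randomized algorithm with running time $\mathrm{poly}(C,V,k,1/\delta)$ returns a vector $b\in\mathbb R^C$ and a channel $W'$ with $\tilde O(C\varepsilon^{-2}\log(2/\delta))$ outputs. With probability at least $2/3$, the function*

$$\hat H(\pi):=\pi\cdot b+H(\pi W')$$

*satisfies, for all beliefs simultaneously,*

$$|\hat H(\pi)-H_k(\pi)|\le\varepsilon\min\{1,I_W(\pi)\}+\delta.$$

A decoder asks about only a few beliefs, which allows a further reduction. Let $\xi$ have the maximally skewed $1$-stable law with $\mathbb E e^{-\theta\xi}=\theta^\theta$ for $\theta\ge0$ [Samorodnitsky and Taqqu, 1994, Proposition 1.2.12].

**Theorem 4.3** (Entropy sketch)**.** *Fix a table $(b,W')$. For $j=1,\dots,m$, let $g_j:=b+W'\boldsymbol\xi_j\in\mathbb R^C$, where all entries of the vectors $\boldsymbol\xi_j$ are independent copies of $\xi$. Define*

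$$\tilde H(\pi):=-\ln\Big(\frac1m\sum_{j=1}^me^{-\pi\cdot g_j}\Big).\tag{4}$$

*There is a universal $c>0$ such that, for every fixed belief and every $\varepsilon\in(0,1)$,*

$$\Pr\big[|\tilde H(\pi)-\hat H(\pi)|>\varepsilon\big]\le2e^{-cm\varepsilon^2}.$$

**Remark.** A query to the sketch costs $O(Cm)$ operations, whatever the values of $k$ and $V$. The average in Equation 4 is unbiased for $e^{-\hat H(\pi)}$ and has relative variance exactly $3/m$. The construction uses only sampling and marginal queries. Both theorems therefore hold for mixtures of any $C$ smooth and decomposable PCs over a common scope.

### 4.3 THE LOWER BOUND OF SIZE

A *coreset* of $W$ is a family of weights $\lambda_x\ge0$. It estimates $I_W$ by $\Phi(\pi):=\sum_x\lambda_xF(\pi,w_x)$, and its size is the number of nonzero weights. The sampled columns in Proposition 3.1 form a coreset.

**Proposition 4.1** (Lower bounds)**.** *Let $\varepsilon\le1/30$, and let $\Lambda$ exceed a universal constant.*

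1. *If $C\ge\varepsilon^{-2}$, there is a channel for which every coreset with additive error $\varepsilon$ on all priors has size $\Omega(C/\varepsilon^2)$. This holds even if any linear function of $\pi$ may be added to $\Phi$.*
2. *If $C\ge\Lambda$, there is a channel for which every coreset with relative error $1/4$ on all $\Lambda$-bounded priors has size $\Omega(C\Lambda/\log\Lambda)$.*
3. *If $C\ge\varepsilon^{-2}$, any data structure that returns $H(\pi W)$ within $\varepsilon$, with probability $0.99$ for each fixed $\pi$, needs $\Omega(C/\varepsilon^2)$ bits for some channel $W$.*

Every channel is the horizon-one future channel of an HMM with identity transitions. In the stated range, the table is thus optimal among coresets up to logarithmic factors. The number of entries in the sketch is optimal among all data structures up to the word length.

## 5 ENTROPY-GUIDED DECODING

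We now use the sketch in the decoding rule of Chen et al. [2026]. At each step, the prefix determines at most $K$ candidate tokens. Let $\pi_a$ be the belief after appending candidate $a$, which we assume has positive probability under the HMM. The *exact decoder* $D$ samples from the softmax of

$$\texttt{llm\_score}(a)+\lambda\,H_k(\pi_a),$$

where $\lambda$ is the mix ratio.

The *sketched decoder* $\tilde D$ uses $\tilde H(\pi_a)$ in place of $H_k(\pi_a)$. It clips this value to $[\pi_a\cdot\hat h,\ \pi_a\cdot\hat h+\ln C]$, where $\hat h_s:=b_s+H(W'_s)$. The same sketch is reused throughout the generation.

**Corollary 5.1** (Decoding)**.** *Fix a table that satisfies Theorem 4.2 with $\delta=\varepsilon$. For a suitable $m=O(\varepsilon^{-2}\log(2K\ln(3C)/\varepsilon))$ and every length $T$, the distributions of the first $T$ generated tokens satisfy*

$$\mathbb E_{g_1,\dots,g_m}\,\mathrm{KL}(D\,\|\,\tilde D)\le5\lambda^2\varepsilon^2\,T.$$

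*Each step costs $O(C^2+KCm)$ operations in addition to the LLM call.*

The $C^2$ term is the ordinary forward update of the HMM. The horizon affects only the preprocessing time.

## 6 CONCLUSION

We proved that the mutual information of any channel is preserved, with relative error, by a number of outputs nearly linear in the number of inputs. As a result, the future entropy of an HMM can be precomputed once and read off with a few inner products at any horizon. The constructions are randomized, and we have not evaluated them experimentally. The guarantees concern the entropy of the surrogate, whose agreement with the LLM still depends on distillation.

---

# Supplementary Material

## A ELEMENTARY INEQUALITIES

We first compare $d$ with the squared difference of square roots.

**Lemma A.1.** *For $u\ge0$ and $v>0$,*

$$(\sqrt u-\sqrt v)^2\le d(u,v)\le(u-v)^2/v.$$

*If also $u\le e^\Lambda v$ with $\Lambda\ge1$, then $d(u,v)\le9\Lambda(\sqrt u-\sqrt v)^2$.*

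*Proof.* The case $u=0$ is immediate. Otherwise the first display follows from $2(1-\sqrt{v/u})\le\ln(u/v)\le u/v-1$. If $u\le4v$, then $(u-v)^2/v\le9(\sqrt u-\sqrt v)^2$. If $u>4v$, then $d(u,v)\le\Lambda u\le4\Lambda(\sqrt u-\sqrt v)^2$. □

We also use three standard tools; see Boucheron et al. [2013] for background. Below, $\sigma$ is a vector of independent uniform signs.

- **Bernstein's inequality.** Take independent centered variables bounded in absolute value by $M$, with total variance at most $\nu$. Their sum has absolute value at most $\sqrt{2\nu\ell}+M\ell$ with probability at least $1-2e^{-\ell}$.
- **Dudley's inequality.** Suppose $\mathcal T\subset\mathbb R^N$ lies in the Euclidean ball of radius $R_0$ about the origin and is covered by $\mathcal N(r)$ balls of radius $r$. For $0<\alpha<R_0$,
$$\mathbb E\sup_{z\in\mathcal T}|\sigma\cdot z|=O\Big(\alpha\sqrt N+\int_\alpha^{R_0}\sqrt{\ln(2\mathcal N(r))}\,dr\Big).$$
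- **Khintchine's inequality.** $\mathbb E|\sigma\cdot z|\ge\|z\|_2/\sqrt2$.

## B AUXILIARY RESULTS FOR SAMPLING OUTPUTS

A union bound over a net of the simplex would cost a second factor of $C$. We avoid it by showing that priors have few distinct effects on the sampled columns, and then chaining. Combining Maurey's empirical method with chaining in this way follows Rudelson and Vershynin [2008]. The distribution used to sample states is the one used for clustering coresets [Langberg and Schulman, 2010]. The new step is to control the nonlinear function $F$ under this sampling.

Throughout, let $\tau:=C/N$ and $\ell:=\ln(8NC)$. By Equation 3, every sampled column satisfies

$$v_{i,s}\le\tau,\qquad(\sqrt{v_{i,s}}-\sqrt{v_{i,t}})^2\le\tau\rho(s,t).\tag{5}$$

### B.1 COVERING THE PRIORS

**Lemma B.1** (Covering)**.** *Fix the sampled columns. If $\pi$ is $\Lambda$-bounded, then $F(\pi,v_i)\le36\Lambda\tau J(\pi)$ for every $i$. Moreover, let*

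$$\mathcal U:=\Big\{\big(\sqrt{F(\pi,v_i)/J(\pi)}\big)_{i\le N}\ :\ \pi\text{ is }\Lambda\text{-bounded},\ J(\pi)>0\Big\}.$$

*For every $r\in(0,1]$, the set $\mathcal U$ is a union of $\exp(O(\ell^2/r^2))$ sets of sup-norm diameter at most $r\sqrt{\Lambda\tau}$.*

*Proof.* Fix a $\Lambda$-bounded $\pi$. Choose a state $c$ minimizing $\Gamma:=\sum_s\pi_s\rho(s,c)$. Averaging over $c\sim\pi$ shows that $\Gamma\le J(\pi)$.

Let $v$ be a sampled column and put $\mu:=\pi\cdot v$. If $\mu=0$, then $v$ vanishes on the support of $\pi$ and all local informations below are zero. So assume $\mu>0$. The map $z\mapsto(\sqrt{v_c}-\sqrt z)^2$ is convex, so Equation 5 gives $(\sqrt{v_c}-\sqrt\mu)^2\le\tau\Gamma$. Hence

$$(\sqrt{v_s}-\sqrt\mu)^2\le2\tau\big(\rho(s,c)+\Gamma\big).\tag{6}$$

By Lemma A.1, $F(\pi,v)=\sum_s\pi_sd(v_s,\mu)\le36\Lambda\tau\Gamma$. This proves the first claim. Priors with $\Gamma=0$ contribute only the zero vector to $\mathcal U$, so assume $\Gamma>0$.

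*A sparse replacement for $\pi$.* Let $\omega_s:=2\Gamma/(\Gamma+\rho(s,c))\le2$. The numbers $\pi_s/\omega_s$ sum to one. Draw $m\ge8\ell$ states $s_1,\dots,s_m$ independently from this distribution, and set

$$a:=\frac1m\sum_j\omega_{s_j}e_{s_j},$$

where $e_s$ is a standard basis vector. Then $\mathbb Ea=\pi$. Put $B:=\tau\Gamma$ and $\theta:=B\ell/m$. Equation 6 gives

$$\omega_s(\sqrt{v_s}-\sqrt\mu)^2\le4B.\tag{7}$$

We estimate three averages.

First, $|a|$ averages variables in $[0,2]$ with mean one. By Hoeffding's inequality, $|a|\ge1/2$ except with probability $e^{-m/8}\le e^{-\ell}$.

Second, $A:=\sum_sa_sd(v_s,\mu)$ has mean $F_0:=F(\pi,v)$. By Lemma A.1 and Equation 7, it averages variables in $[0,36\Lambda B]$. Except with probability $2e^{-\ell}$, Bernstein's inequality gives $|A-F_0|=O(\sqrt{F_0\Lambda\theta}+\Lambda\theta)$. Considering the cases $F_0\le\Lambda\theta$ and $F_0>\Lambda\theta$, we obtain

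$$|\sqrt A-\sqrt{F_0}|=O(\sqrt{\Lambda\theta}).\tag{8}$$

Third, $E:=a\cdot v-|a|\mu$ averages the centered variables $\omega_s(v_s-\mu)$. Factor $v_s-\mu=(\sqrt{v_s}-\sqrt\mu)(\sqrt{v_s}+\sqrt\mu)$. Equation 7 then yields

$$|\omega_s(v_s-\mu)|\le4B+6\sqrt{\mu B},\qquad\mathbb E\big[\omega_s^2(v_s-\mu)^2\big]\le8B\,\mathbb E[\omega_s(v_s+\mu)]=16B\mu.$$

Except with probability $2e^{-\ell}$, we get $|E|=O(\sqrt{\mu\theta}+\theta)$.

Suppose all three estimates hold. The support of $a$ lies in that of $\pi$, so $a\cdot v\le e^\Lambda|a|\mu$. Lemma A.1 gives

$$d(a\cdot v,|a|\mu)\le9\Lambda\big(\sqrt{a\cdot v}-\sqrt{|a|\mu}\big)^2\le9\Lambda\min\{|E|,\ 2E^2/\mu\}=O(\Lambda\theta).$$

The last step uses the first term of the minimum when $\mu\le\theta$ and the second otherwise. By Equation 2, the left side equals $A-F(a,v)$. Together with Equation 8, this shows

$$\Big|\sqrt{F(a/\Gamma,v)}-\sqrt{F(\pi,v)/\Gamma}\Big|=O\big(\sqrt{\Lambda\tau\ell/m}\big).\tag{9}$$

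Since $(4N+1)e^{-\ell}<1$, some choice of $s_1,\dots,s_m$ satisfies Equation 9 for all $N$ columns. Take $m=\lceil8\ell/r^2\rceil$, so that the error is $O(r\sqrt{\Lambda\tau})$.

*Counting the replacements.* There are at most $C^{m+1}$ choices of $(c,s_1,\dots,s_m)$. Fix one. The vector

$$\frac a\Gamma=\frac2m\sum_j\frac{e_{s_j}}{\Gamma+\rho(s_j,c)}$$

is coordinatewise nonincreasing in $\Gamma$. Hence so is $z:=(\sqrt{F(a/\Gamma,v_i)})_{i\le N}$.

Clip the coordinates of $z$ at $6\sqrt{\Lambda\tau}$, which preserves Equation 9. Then round them down to multiples of $r\sqrt{\Lambda\tau}$. Each coordinate changes at most $6/r$ times as $\Gamma$ ranges over $(0,\infty)$. The rounded vector therefore takes at most $6N/r+1$ values.

Finally, round the scalar $\sqrt{\Gamma/J(\pi)}\in[0,1]$ down to a multiple of $r$. Its product with the rounded vector is within $O(r\sqrt{\Lambda\tau})$ of the element of $\mathcal U$ defined by $\pi$. The number of such products is at most

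$$C^{m+1}(6N/r+1)(1/r+1)=\exp(O(\ell^2/r^2)).$$

Rescaling $r$ by a constant completes the proof. □

The covering bound depends on $C$ only through a logarithm. We next turn it into a uniform estimate and repair the row sums.

### B.2 PROOF OF PROPOSITION 3.1 (SAMPLING OUTPUTS)

*Proof.* Let $\eta:=\varepsilon/4$. Choose $N$ with $N\ge K_0C\Lambda\ell^4/\varepsilon^2$, for a sufficiently large constant $K_0$. This is possible within the stated bound on $N$.

*The sampled sum.* By homogeneity and Equation 2, $\mathbb E\sum_iF(\pi,v_i)=I_W(\pi)$. If $\pi$ is $\Lambda$-bounded and $J(\pi)=0$, the sum and its mean both vanish by Lemma B.1. Over the remaining $\Lambda$-bounded priors, define

$$Z:=\sup_\pi\frac{\big|\sum_iF(\pi,v_i)-I_W(\pi)\big|}{J(\pi)}.$$

Lemma B.1 shows that $Z$ is bounded. Symmetrization gives

$$\mathbb EZ\le2\,\mathbb E\sup_{u\in\mathcal U}\Big|\sum_i\sigma_iu_i^2\Big|.$$

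Condition on the sample. Since $I_W\le J$, each $u\in\mathcal U$ has $\|u\|_2^2\le1+Z$. Writing $u^2$ for the coordinatewise square, we have

$$\|u^2-u'^2\|_2\le2\sqrt{1+Z}\,\|u-u'\|_\infty\qquad(u,u'\in\mathcal U).$$

Put $R:=2\sqrt{(1+Z)\Lambda\tau}$. By Lemma B.1, the set $\{u^2:u\in\mathcal U\}$ lies in the ball of radius $3R$. For $r\le1$, it is covered by $\exp(O(\ell^2/r^2))$ balls of radius $rR$. Dudley's inequality with $\alpha=R/\sqrt N$ bounds the conditional expectation by $O(R\ell^2)$. By Jensen's inequality,

$$\mathbb EZ\le\kappa\sqrt{1+\mathbb EZ},\qquad\kappa=O\big(\ell^2\sqrt{\Lambda\tau}\big).$$

For large $K_0$ we have $\kappa\le\eta/40$, and so $\mathbb EZ\le2\kappa\le\eta/20$. By Markov's inequality, $Z\le\eta$ with probability at least $0.95$.

*The row sums.* Let $r_s:=\sum_iv_{i,s}$. It has mean one and terms in $[0,\tau]$. By Equation 5, the terms of $r_s-r_t$ have absolute value at most $2\tau\sqrt{\rho(s,t)}$. Their total variance is at most

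$$\tau\rho(s,t)\sum_i\mathbb E\big(\sqrt{v_{i,s}}+\sqrt{v_{i,t}}\big)^2\le4\tau\rho(s,t).$$

Apply Bernstein's inequality with parameter $3\ell$ and take a union bound. For large $K_0$, with probability at least $0.95$,

$$|r_s-1|\le\eta,\qquad|r_s-r_t|\le\eta\sqrt{\rho(s,t)}\qquad\text{for all }s,t.$$

Define an extra column by $y_s:=1+2\eta-r_s\in[\eta,3\eta]$. By Lemma A.1,

$$F(\pi,y)\le\frac{\sum_s\pi_s(y_s-\pi\cdot y)^2}{\pi\cdot y}\le\frac1{2\eta}\sum_{s,t}\pi_s\pi_t(r_s-r_t)^2\le\eta J(\pi).$$

Let $W'$ have the columns $v_1,\dots,v_N,y$, each divided by $1+2\eta$. It is a channel, and $|(1+2\eta)I_{W'}-I_W|\le2\eta J$ on $\Lambda$-bounded priors. Since $I_W\le J$, it follows that $|I_{W'}-I_W|\le4\eta J=\varepsilon J$. □

## C PROOFS OF THE MAIN RESULTS

We prove the upper bounds first, followed by the lower bounds and the decoding guarantee.

### C.1 PROOF OF THEOREM 4.1 (CHANNEL SPARSIFICATION)

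The square roots of the rows span a space of dimension at most $C$. This limits the total importance of all outputs.

*Proof.* Let $\rho(s,t):=\|\sqrt{W_s}-\sqrt{W_t}\|_2^2$, with entrywise square roots. Give each output the score

$$\phi(x):=\max\Big\{\max_sw_{x,s},\ \max_{s,t:\,\rho(s,t)>0}\frac{(\sqrt{w_{x,s}}-\sqrt{w_{x,t}})^2}{\rho(s,t)}\Big\}.$$

Let $\Pi$ be the orthogonal projection onto the span of the vectors $\sqrt{W_s}$. Every $f$ in this span satisfies $f(x)^2\le\Pi_{xx}\|f\|_2^2$. Taking $f=\sqrt{W_s}$ and $f=\sqrt{W_s}-\sqrt{W_t}$ gives $\phi(x)\le\Pi_{xx}$. Thus $\sum_x\phi(x)\le\operatorname{tr}\Pi\le C$, and the distribution $q\propto\phi$ satisfies Equation 3. It is computable in polynomial time.

Variance is the smallest mean squared deviation from a constant. With Lemma A.1, this gives

$$\sum_{s,t}\pi_s\pi_t\rho(s,t)=2\sum_x\operatorname{Var}_{s\sim\pi}\big(\sqrt{w_{x,s}}\big)\le2\sum_{x,s}\pi_s\big(\sqrt{w_{x,s}}-\sqrt{\pi\cdot w_x}\big)^2\le2I_W(\pi).$$

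Hence $J\le3I_W$. Apply Proposition 3.1 with accuracy $\varepsilon/3$. □

### C.2 PROOF OF COROLLARY 4.1 (ALL PRIORS AND ALL SEQUENCE LENGTHS)

We discard tiny prior probabilities, and then replace one use of the channel at a time.

*Proof.* Delete the entries of $\pi$ below $e^{-\Lambda}$ and renormalize to obtain a $\Lambda$-bounded prior $\pi'$. The deleted mass is $\zeta\le Ce^{-\Lambda}$. For any channel $U$ with $C$ inputs, conditioning on whether the input was deleted gives

$$(1-\zeta)I_U(\pi')\le I_U(\pi)\le(1-\zeta)I_U(\pi')+\zeta\ln C+h(\zeta),$$

where $h$ is the binary entropy. For a suitable $\Lambda=O(\log(C/\delta))$, we therefore have

$$|I_U(\pi)-I_U(\pi')|\le\delta/3.\tag{10}$$

Applying this to $W$ and $W'$ shows that $|I_{W'}(\pi)-I_W(\pi)|\le\varepsilon I_W(\pi)+\delta$ for every prior. If all entries of $W$ are at least $e^{-\Lambda}$, Theorem 4.1 gives this directly with $\delta=0$.

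Now take all outputs to be conditionally independent given $\mathbf Y$. Put $\mathbf O_t:=(\mathbf X'_{<t},\mathbf X_{>t})$, and let $\pi^{(t)}$ be the posterior of $\mathbf Y_t$ given $\mathbf O_t$. The chain rule gives

$$I(\mathbf Y;\mathbf O_t,\mathbf X'_t)-I(\mathbf Y;\mathbf O_t,\mathbf X_t)=\mathbb E\big[I_{W'}(\pi^{(t)})-I_W(\pi^{(t)})\big].$$

The left sides telescope to $I(\mathbf Y;\mathbf X')-I(\mathbf Y;\mathbf X)$. Since $I_W$ is concave,

$$\sum_t\mathbb E\,I_W(\pi^{(t)})\le\sum_tI(\mathbf Y;\mathbf X_t\mid\mathbf X_{>t})=I(\mathbf Y;\mathbf X).$$

Summing the single-use bound over $t$ proves the claim. □

### C.3 PROOF OF THEOREM 4.2 (ENTROPY TABLE)

Rollouts first reduce the future channel to polynomial size. We then sparsify that explicit channel.

*Proof.* Let $q:=\frac1C\sum_sW_s$, the law of a rollout from a uniformly random state. Since $w_{x,s}\le Cq(x)$, Equation 3 holds with $\rho\equiv1$, and $J\le1+\ln C$. The backward algorithm computes $w_x$, and hence $q(x)$, in $O(kC^2)$ operations.

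Apply Proposition 3.1 with accuracy $\delta/(8(1+\ln C))$. Choose $\Lambda=O(\log(C/\delta))$ so that the right side of Equation 10 becomes $\delta/16$. We obtain an explicit channel $W^1$ of polynomial size with $|I_{W^1}-I_W|\le\delta/4$ on all priors.

Apply Corollary 4.1 to $W^1$, with $n=1$, accuracy $\varepsilon':=\varepsilon/(1+\ln C)$, and slack $\delta/4$. The resulting $W'$ has the claimed size. It satisfies

$$|I_{W'}-I_W|\le\varepsilon'I_W+3\delta/4\le\varepsilon\min\{1,I_W\}+3\delta/4.$$

It remains to estimate the $C$ numbers $H(W_s)$. Along a rollout from $s$, sum the entropies of the $k$ next-token distributions given by the forward algorithm. This sum lies in $[0,k\ln V]$ and has mean $H(W_s)$. By Hoeffding's inequality, $O(k^2\ln^2V\cdot\delta^{-2}\log C)$ rollouts per state give estimates $\hat h_s$ that are all within $\delta/4$, with probability at least $0.9$.

Set $b_s:=\hat h_s-H(W'_s)$. Then

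$$\hat H(\pi)=\pi\cdot\hat h+I_{W'}(\pi).\tag{11}$$

Comparing with Equation 1 gives the error bound. The three stages fail with total probability at most $0.3$. □

### C.4 PROOF OF THEOREM 4.3 (ENTROPY SKETCH)

The calculation is that of Clifford and Cosma [2013]. Their projection is linear in the distribution, so it can be computed before the belief is known.

*Proof.* Let $p:=\pi W'$. For $\theta\ge0$, independence gives

$$\mathbb Ee^{-\theta\,\pi\cdot g_j}=e^{-\theta\,\pi\cdot b}\prod_x(\theta p_x)^{\theta p_x}=\theta^\theta e^{-\theta\hat H(\pi)}.$$

The variables $U_j:=e^{\hat H(\pi)-\pi\cdot g_j}$ are therefore independent, with moments $\mathbb EU_j^r=r^r$. They have mean one and variance three, and they are subexponential with a universal constant.

By Bernstein's inequality for subexponential variables, their average $\bar U$ is within $\varepsilon/2$ of one except with probability $2e^{-cm\varepsilon^2}$. On that event, $|\tilde H(\pi)-\hat H(\pi)|=|\ln\bar U|\le\varepsilon$. □

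### C.5 PROOF OF PROPOSITION 4.1 (LOWER BOUNDS)

The first construction uses disjoint bipartite graphs, as in lower bounds for cut sparsifiers [Andoni et al., 2016]. In parts 1 and 2, different blocks have disjoint inputs and outputs, and leftover inputs have private outputs.

*Proof of part 1.* Let $n:=\lfloor1/(300\varepsilon^2)\rfloor$. A block has one input for each vertex $s$ of the complete bipartite graph $K_{n,n}$. This input emits a uniformly random incident edge. Each vertex also has a twin input with a private output.

For $z\in\{0,1\}^{2n}$, let $\pi^z$ be uniform on $2n$ inputs, choosing $s$ if $z_s=1$ and its twin otherwise. The local information of an edge is

$$F(\pi^z,w_{\{s,t\}})=\frac{(z_s+z_t)\ln(2n)-2z_sz_t\ln2}{2n^2}.$$

The terms of the private outputs are affine in $z$, as is any linear correction. Put $M_{st}:=\lambda_{\{s,t\}}-1$. The error of the coreset at $\pi^z$ is then an affine function of $z$ minus $(\ln2/n^2)\sum_{s,t}M_{st}z_sz_t$.

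For sign vectors $u,v\in\{\pm1\}^n$, take the alternating sum of the errors at the four points $z=(\frac{1\pm u}2,\frac{1\pm v}2)$. The affine part cancels, leaving $|u^\top Mv|\le4\varepsilon n^2/\ln2$.

Suppose $d_s$ edges in row $s$ have weight zero. Then $\|M_s\|_2\ge\sqrt{d_s}\ge d_s/\sqrt n$. Choose $v$ at random and $u$ optimally. Khintchine's inequality gives

$$\max_{u,v}u^\top Mv\ge\frac1{\sqrt{2n}}\sum_sd_s.$$

Hence $\sum_sd_s\le4\varepsilon\sqrt{2n}\,n^2/\ln2<n^2/2$. Each of the $\lfloor C/(4n)\rfloor$ blocks retains at least $n^2/2$ outputs, for a total of $\Omega(C/\varepsilon^2)$. □

*Proof of part 2.* Let $n:=\lfloor c_0\Lambda/\ln\Lambda\rfloor\ge2$ for a small constant $c_0$. A block has inputs $a_1,\dots,a_n,t_1,\dots,t_n,o$. For $i,j\le n$, output $(i,j)$ has probability $1/(2n)$ under $a_i$, zero under $t_j$, and $1/(8n^2)$ under the other inputs of the block. One further output takes the remaining mass, which is at least $3/8$ in each row. Nonzero entries of a column differ by a factor of at most $4n$.

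Fix distinct inputs $s,t$ in the block, and put $\gamma:=e^{-\Lambda}$. The priors $\pi:=\gamma e_s+(1-\gamma)e_t$ and $\bar\pi:=(e_s+e_t)/2$ are both $\Lambda$-bounded. A column $w$ with $w_t=0$ has $F(\pi,w)=\gamma\Lambda w_s$. For any other column, Lemma A.1 gives

$$F(\pi,w)\le\gamma\,d(w_s,w_t)\le9\gamma\ln(4n)(\sqrt{w_s}-\sqrt{w_t})^2\le36\gamma\ln(4n)\,F(\bar\pi,w).$$

Let $m_\lambda(s,t):=\sum_{x:\,w_{x,t}=0}\lambda_xw_{x,s}$. Since $\Phi(\bar\pi)\le\frac54\ln2$, we obtain

$$\frac{\Phi(\pi)}{\gamma\Lambda}=m_\lambda(s,t)+O\Big(\frac{\ln n}\Lambda\Big).$$

The same formula holds for $I_W$, with all weights equal to one. For small $c_0$, the remainder is at most $1/(100n)$. Relative error $1/4$ then forces

$$m_\lambda(a_i,t_j)\ge\frac3{8n}-\frac1{100n}>\frac54\Big(\frac1{8n}+\frac1{100n}\Big)\ge m_\lambda(o,t_j).$$

If output $(i,j)$ had weight zero, the two ends would be equal. So each of the $\lfloor C/(2n+1)\rfloor$ blocks retains $n^2$ outputs, for a total of $\Omega(C\Lambda/\log\Lambda)$. □

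*Proof of part 3.* Let $L$ be the largest power of two not exceeding $1/(900\varepsilon^2)$. Associate with $u\in\{\pm1\}^L$ the uniform distribution on $\{(j,u_j):j\le L\}$. The equal mixture of the distributions for $u$ and $f$ has entropy

$$\ln L+\frac{L-u\cdot f}{2L}\ln2.$$

Form a channel from $L$ orthogonal Hadamard vectors $f_1,\dots,f_L$ and $C-L\ge C/2$ independent uniform sign vectors. Fix one of the latter, $u$. The data structure yields an estimate $\hat z_i$ of $z_i:=u\cdot f_i/\sqrt L$ that is within $0.1$ with probability $0.99$.

When this estimate succeeds, $\operatorname{sign}(\hat z_i)z_i\ge|z_i|-0.2$, where signs take values in $\{\pm1\}$. Since $\mathbb Ez_i^2=1$, Cauchy–Schwarz and Khintchine's inequality give

$$\mathbb E[\operatorname{sign}(\hat z_i)z_i]\ge\mathbb E|z_i|-0.2-2\sqrt{0.01}\ge0.3.$$

The vector $y:=L^{-1/2}\sum_i\operatorname{sign}(\hat z_i)f_i$ thus has $\|y\|_2^2=L$ and $\mathbb E[y\cdot u]\ge0.3L$. For an independent copy $u'$ of $u$, we have $\mathbb Ee^{\theta y\cdot u'}\le e^{\theta^2L/2}$. The variational formula for KL divergence, with $\theta=0.3$, gives

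$$I(u;y)\ge\theta\,\mathbb E[y\cdot u]-\theta^2L/2\ge0.045L.$$

Each such $y$ is computed from the stored bits and from randomness independent of the channel. The $C-L$ sign vectors are independent, so the stored bits carry at least $0.045L(C-L)=\Omega(C/\varepsilon^2)$ nats about them. □

### C.6 PROOF OF COROLLARY 5.1 (DECODING)

The chain rule averages over prefixes of the exact decoder. These do not depend on the sketch, so reusing it causes no difficulty.

*Proof.* Fix a prefix, and let $\Delta$ be the largest absolute error of the clipped estimates over its candidates. The table has error at most $2\varepsilon$. By Equation 11, the clipping interval contains $\hat H(\pi_a)$. Hence $\Delta\le2+\ln C$ always.

By Theorem 4.3, $\Delta\le3\varepsilon$ except with probability $2Ke^{-cm\varepsilon^2}$. The stated $m$ makes this probability at most $\varepsilon^2/(2+\ln C)^2$. Therefore $\mathbb E\Delta^2\le10\varepsilon^2$.

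Let $p$ and $\tilde p$ be the two next-token distributions. Their scores differ by a function $f$ with $|f|\le|\lambda|\Delta$. Hoeffding's lemma gives

$$\mathrm{KL}(p\,\|\,\tilde p)=\ln\mathbb E_pe^f-\mathbb E_pf\le\lambda^2\Delta^2/2.$$

The expectation over the sketch is at most $5\lambda^2\varepsilon^2$ for each fixed prefix. Averaging over prefixes drawn from $D$ and summing over $T$ steps proves the bound.

Each step requires one transition update, $K$ emission updates, and $Km$ inner products of length $C$. This gives the stated cost. □
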